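# How Large Must a Calibration Layer Be? Worst-Case Bounds for Class Probability Matching with Fixed Log-Linear Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Class probability matching (CPM) estimates label shift weights from a calibrated network. Wen, Betken and Hang bound its squared error by the network's excess cross-entropy risk, and argue that a small calibration layer reduces this bias. We determine how large a log-linear layer, with features fixed in advance, must be to improve that bound in the worst case. We consider $K$ balanced source classes, a well-conditioned predictor with excess risk $\varepsilon$, and weights in $[1/B,2]$. Without calibration, the population squared error, truncated at one, is $O(K\varepsilon)$. For $B\ge K$, no such layer with at most $\exp(c\sqrt K)$ parameters improves this by more than a constant factor. Conversely, for $B$ polynomial in $K$, we construct a layer with $\exp(\sqrt K\,\mathrm{polylog}\,K)$ parameters whose fixed points gain any prescribed polynomial factor. For milder shifts, with $B\log^2(1/\delta)\le K^{0.99}$ and $\delta$ small, exactly $K^{\Theta(\sqrt B\log(1/\delta))}$ parameters are needed for the fixed points to have error at most $\delta K\varepsilon$. The lower bounds rest on a connection between label shift and set disjointness.

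## 1 Introduction

Under label shift, a source distribution $P$ and a target distribution $Q$ have the same class-conditional laws and different class probabilities. Adapting a predictor from $P$ to $Q$ then reduces to estimating the ratios $w^*_y=q(y)/p(y)$.

One family of estimators solves linear moment equations and does not require calibration (Lipton et al., 2018; see also Tian et al., 2023). A second family treats the network output as the source posterior. It contains the EM method (Saerens et al., 2002; Alexandari et al., 2020) and the algorithm CPMCN of Wen et al. (2024), which applies CPM after bias-corrected temperature scaling (BCTS). Theorem 5.4 of Wen et al. (2024) bounds $\|\widehat w-w^*\|_2^2$ by a variance term plus the best excess risk among the calibrated networks. Their discussion argues that a layer with $O(K)$ parameters lowers the bias at almost no cost in variance.

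For the second family, Garg et al. (2020) prove consistency under canonical calibration, bound the error by the canonical calibration error, and show by example that marginal calibration is insufficient. Lecestre (2025) gives non-asymptotic bounds under misspecification. Outside label shift, Gopalan et al. (2022) introduce weighted and low-degree calibration. Gopalan et al. (2024) audit smooth calibration notions through polynomial approximation, and show that testing canonical calibration takes exponentially many samples. To our knowledge, no earlier work determines how many calibration parameters label shift estimation requires.

We answer this question for layers whose features are fixed in advance. Our contributions are the following.

*(i)* Against any such layer of size below a threshold, we construct a 99% accurate, class-wise calibrated predictor that the layer leaves unchanged and on which CPM is biased. For $B\ge K$ the threshold is $\exp(c\sqrt K)$. The excess risk is then $O(1/K)$, and yet a weight is wrong by a constant.

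*(ii)* For balanced sources, well-conditioned predictors and weights in $[1/B,2]$, we construct layers that remove all but a $\delta$ fraction of the bias bound at their fixed points. For $B$ and $1/\delta$ polynomial in $K$, their size is $\exp(\sqrt K\,\mathrm{polylog}\,K)$, far below the $\exp(\Omega(K))$ cells of a grid on the simplex.

*(iii)* These bounds determine the logarithm of the optimal size up to a constant factor when $B\log^2(1/\delta)\le K^{0.99}$, and up to logarithmic factors whenever $B$ and $1/\delta$ are polynomial in $K$.

The lower bound uses the pattern matrix method of Sherstov (2011) and the dual polynomial of Špalek (2008). The exponent $\sqrt K$ is the one Razborov (2003) found for set disjointness, and Klivans & Sherstov (2010) used the related notion of approximate rank against fixed feature maps in agnostic learning. These tools are not ours. What is new is their link to calibration under label shift, the analysis of the nonlinear CPM solution with constants free of $K$ and $B$, and the nearly matching layers.

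## 2 Preliminaries

### 2.1 Label Shift

Let $\mathcal S$ be the open probability simplex in $\mathbb R^K$, $K\ge2$, and let $e_1,\dots,e_K$ be the unit vectors. A predictor is a measurable map $f:\mathcal X\to\mathcal S$. We write $\eta(x):=(p(k|x))_{k\in[K]}$, and $\mathbb E$ denotes expectation under $P$. The cross-entropy risk is $\mathcal R_p(f):=-\mathbb E\log f_Y(X)$, and the excess risk is
$$\varepsilon:=\mathcal R_p(f)-\mathcal R_p^*=\mathbb E\,\mathrm{KL}(\eta\,\|\,f).$$
Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute.

**Assumption 2.1 (Admissible Instance).** For a given $B\ge2$, the triple $(P,Q,f)$ satisfies:

1. $q(x|y)=p(x|y)$, and the source class probabilities are $p=(1/K,\dots,1/K)$;
2. $1/B\le w_k^*\le2$ for all $k$;
3. $\varepsilon<\infty$ and $\mathbb E[ff^\top]\succeq I/(2K)$.

The last condition is a quantitative form of linear independence. A perfect classifier would have $\mathbb E[ff^\top]=I/K$. These restrictions strengthen our lower bounds and are needed for our upper bounds as stated. We abbreviate
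$$s:=w^*\cdot f,\qquad t:=w^*\cdot\eta=dQ_X/dP_X.$$

### 2.2 Class Probability Matching

With predictor $f$, the population CPM equations are
$$p(k)=\mathbb E_{x\sim q}\frac{f_k(x)}{w\cdot f(x)},\qquad k\in[K].\tag{1}$$
They are the stationarity conditions of
$$L(w):=\mathbb E[t\log(w\cdot f)]-w\cdot p,\qquad w\in[0,\infty)^K.$$
Under Assumption 2.1, $L$ is upper semicontinuous, strictly concave where finite, and tends to $-\infty$ as $\|w\|\to\infty$. It therefore has a unique maximizer $\bar w$, and optimizing the scale gives $\bar w\cdot p=1$. Any nonnegative solution of (1) equals $\bar w$. The vector $\bar w$ is also the population maximum likelihood estimate of Garg et al. (2020), so our results apply to that estimator too. We measure the bias by
$$\mathrm{Err}:=\min\{1,\|\bar w-w^*\|_2^2\}.$$

## 3 Calibration Layer Framework

**Log-linear layers.** A *layer* is a linear space $\Phi$ of measurable maps $\phi:\mathcal S\to\mathbb R^K$. It replaces $f$ by
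$$f^\phi:=\mathrm{softmax}(\log f+\phi(f)),$$
where $\phi\in\Phi$ is fitted by minimizing the cross-entropy. Its number of parameters is $\dim\Phi$. BCTS is the span of $e_1,\dots,e_K$ and $v\mapsto\log v$. Vector and matrix scaling (Guo et al., 2017) of the logits $\log f$ are further examples, as are polynomial and spline layers with a fixed basis.

Following Gopalan et al. (2022), we call $f$ *$\Phi$-calibrated* if $\mathbb E\langle e_Y-f,\phi(f)\rangle=0$ for all $\phi\in\Phi$. The *gain* of the layer is
$$G_\Phi(f):=\mathcal R_p(f)-\inf_{\phi\in\Phi}\mathcal R_p(f^\phi)\in[0,\varepsilon].$$
The following link between the two notions is standard; compare Błasiok et al. (2023).

**Lemma 3.1 (Calibration and Gain).** *If $f$ is $\Phi$-calibrated, then $G_\Phi(f)=0$. Moreover, every $\phi\in\Phi$ with $\|\phi(f)\|_\infty\le1$ almost surely satisfies*
$$G_\Phi(f)\ge\mathbb E\langle\eta-f,\phi(f)\rangle-\mathbb E\sum_kf_k\phi_k(f)^2.\tag{2}$$

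Thus a $\Phi$-calibrated predictor is a fixed point of the layer, and its excess risk is the same before and after calibration. For bounded features, scaling $\phi$ in (2) gives the converse.

**The cost of calibration.** Let $m^*(K,B,\delta)$ be the least dimension of a layer $\Phi$ such that
$$\mathrm{Err}\le\delta K\varepsilon$$
for every admissible instance in which $f$ is $\Phi$-calibrated.

**Connection with set disjointness.** A direct calculation gives
$$\partial_kL(w^*)=\mathbb E\Big\langle\eta-f,\ \frac{f_k}{w^*\cdot f}\,w^*-e_k\Big\rangle.$$
For one known shift, $K$ features therefore remove the bias. A layer chosen before the shift has to handle $1/(w\cdot f)$ for all $w$ at once. Suppose that $f(x)$ is spread over a set of candidate classes and that the shift makes half of all classes rare. Then $1/(w\cdot f(x))$ is largest when the candidates are disjoint from the frequent classes. The next section turns this observation into an example.

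## 4 Construction of Hard Instances

Fix $B\ge2$ and an integer $D\ge2$ with $2D^2+2\le K$. Set
$$n:=D^2,\qquad M:=\Big\lfloor\frac K{2n+2}\Big\rfloor,\qquad\gamma:=2^{-15}e^{-8\sqrt{1+n/B}},\qquad\tau:=\frac\gamma B.\tag{3}$$
Note that $K/4\le M(n+1)\le K/2$.

**The predictor.** Index $2M(n+1)$ of the classes by $(i,j,b)\in\{0,\dots,n\}\times[M]\times\{\pm1\}$, and put $H_\pm:=\{(0,j,\pm1):j\in[M]\}$. The input space consists of *clear* points $x_1,\dots,x_K$ and *ambiguous* points
$$\omega=(j_i,b_i)_{i=1}^n\in\Omega:=([M]\times\{\pm1\})^n.$$
Define $f:=(1-\tau)f^0+\tau p$, where
$$f^0(x_k):=e_k,\qquad f^0(\omega):=\frac1{n+1}\Big(\sum_{i=1}^ne_{(i,j_i,b_i)}+\frac{\mathbf 1_{H_+}+\mathbf 1_{H_-}}{2M}\Big).$$
The predictor will be wrong only in the direction $r:=(\mathbf 1_{H_+}-\mathbf 1_{H_-})/K$. On $\Omega$ we have $f_k\ge1/K$ for $k\in H_\pm$, so $|r_k|\le f_k$ for all $k$.

**The shift.** For $z\in\{\pm1\}^{n\times M}$, put $z_{0j}:=1$ and
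$$w^*_{(i,j,b)}:=1+(1-1/B)\,b\,z_{ij}.\tag{4}$$
The remaining classes have weight one. The weights lie in $[1/B,2]$ and average to one. Let $N(\omega):=\#\{i\in[n]:b_i=z_{ij_i}\}$ count the frequent candidates at $\omega$.

**The residual.** Write $\mathbb E_\Omega$ for the uniform average over $\Omega$. Inner products and norms of functions on $\Omega$ refer to this average.

**Lemma 4.1 (Undetected Residual).** *Let $U$ be a space of real functions on $\Omega$ with $\dim U\le\gamma^2M^D$. Then there exist $z$ and $\rho:\Omega\to\mathbb R$ such that:*

*(a) $\rho$ is orthogonal to $U$ and to every function of at most $D$ of the pairs $(j_i,b_i)$;*

*(b) $\mathbb E_\Omega[|\rho|\mathbf 1\{j_i=j\}]\le28/M$ for all $i\in[n]$ and $j\in[M]$;*

*(c) $\mathbb E_\Omega[\rho/(A+N)]\ge2^{14}\gamma$ for all $A\in[1/2,\,2+2n/B]$.*

---

**Construction 1.** Hard instance for a layer.

**Input:** A layer $\Phi$ with $\dim\Phi\le\gamma^2M^D$ and a number $\sigma\in(0,1/2]$.

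1. Apply Lemma 4.1 to $U:=\{\omega\mapsto\langle r,\phi(f(\omega))\rangle:\phi\in\Phi\}$ to obtain $z$ and $\rho$.
2. Set $P_X(\omega):=\gamma|\rho(\omega)|/(112|\Omega|)$ and $P_X(x_k):=1/K-\sum_\omega P_X(\omega)f^0_k(\omega)$.
3. Set $\eta(x_k):=f(x_k)$ and $\eta(\omega):=f(\omega)+\sigma\,\mathrm{sgn}(\rho(\omega))\,r$.
4. Obtain $Q$ from $P$ by the weights (4).

**Output:** The instance $(P,Q,f)$.

---

## 5 Theoretical Results

We begin with the lower bound. The parameters $M$ and $\gamma$ are those of (3).

**Theorem 5.1 (Weight Estimation Lower Bound).** *Let $\dim\Phi\le\gamma^2M^D$ and $\sigma\in(0,1/2]$. Construction 1 gives an admissible instance with the following properties.*

*(a) The class-conditional laws are linearly independent, and $f$ has source accuracy at least $0.99$.*

*(b) The predictor is $\Phi$-calibrated and top-label calibrated. Moreover, $\mathbb E[e_Y-f\mid(f_k)_{k\in T}]=0$ for every set $T$ of at most $D$ classes.*

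*(c) The excess risk satisfies $0<\varepsilon\le2\gamma\sigma^2M/K$.*

*(d) The vector $\bar w$ is positive, solves (1), and satisfies $\bar w_k-w^*_k\ge18\gamma^2\sigma$ for all $k\in H_+$. In particular,*
$$\|\bar w-w^*\|_2^2\ge\gamma^3K\varepsilon.$$

**Corollary 5.2 (Persistent Bias of CPMCN).** *Let $B\ge K\ge C$ and $\dim\Phi\le\exp(c\sqrt K)$. There is an admissible instance with $\varepsilon\le C/K$ on which the following holds. Fit the layer by maximum likelihood on $n_p$ source samples, and minimize the empirical CPM objective over nonnegative weights using $n_q$ target samples. Then, almost surely,*
$$\lim_{n_p,n_q\to\infty}\|\widehat w-w^*\|_\infty\ge c.$$

For $\mathcal F=\{f^\phi:\phi\in\Phi\}$, the bias term in Theorem 5.4 of Wen et al. (2024) equals $\varepsilon$ on these instances. Letting $\sigma\to0$ in Theorem 5.1 shows that its exponent cannot be raised. The next theorem shows that the factor $K$ is also the right one, and that larger layers do reduce it.

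**Theorem 5.3 (Weight Estimation Upper Bound).** *Every admissible instance satisfies $\mathrm{Err}\le2^{14}K\varepsilon$. Moreover, for each $\delta\in(0,1]$ there is a layer $\Phi$ of bounded maps, depending only on $(K,B,\delta)$, with*
$$\log\dim\Phi\lesssim\min\big\{\sqrt B\log K,\ \sqrt K\log^3(KB)\big\}\log(2/\delta),$$
*such that every admissible instance satisfies*
$$\mathrm{Err}\le2^{14}K\big(G_\Phi(f)+\delta\varepsilon\big).\tag{5}$$

The gain in (5) vanishes at fixed points of the layer. It can also be made small by repetition. Starting from excess risk $\varepsilon_0$, apply the layer as long as it lowers the population risk by more than $\delta\varepsilon_0$. This stops within $1/\delta$ passes. If the final predictor is admissible, its error is at most $2^{15}\delta K\varepsilon_0$.

Combining the two directions gives the main result.

**Theorem 5.4 (Cost of Calibration).** *There are absolute constants $K_0$ and $\delta_0>0$ such that the following holds for $K\ge K_0$, $B\ge2$ and $0<\delta\le\delta_0$. With $d:=\min\{\sqrt B\log(1/\delta),\sqrt K\}$,*
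$$d\log\frac{2K}{d^2}\ \lesssim\ \log m^*(K,B,\delta)\ \lesssim\ \min\big\{\sqrt B\log K,\ \sqrt K\log^3(KB)\big\}\log\frac1\delta.$$
*In particular, if $B\log^2(1/\delta)\le K^{0.99}$, then*
$$\log m^*(K,B,\delta)\asymp\sqrt B\,\log(1/\delta)\,\log K.$$

**The Trade-off between Bias and Size.** For $\delta\le\delta_0$, layers of size polynomial in $K$ suffice if and only if both $B$ and $1/\delta$ stay bounded. BCTS may well reduce the bias of particular networks, as it does in the experiments of Wen et al. (2024). However, no fixed log-linear layer of polynomial size changes the order $K\varepsilon$ of the worst-case bias.

**Scope of the Lower Bound.** For a nonlinear layer that is differentiable in its parameters and contains the identity, we may take $\Phi$ to be the span of the derivatives of its log-output at the identity. Theorem 5.1 then makes the identity a stationary point, but says nothing about the global minimizer. Features chosen after seeing the source data are not covered either. The obstruction is also specific to the estimator: our instances have diagonally dominant confusion matrices, so the method of Lipton et al. (2018) is consistent on them. Finally, the constants are far from optimized, and the results describe growth rates in $K$, $B$ and $\delta$.

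## 6 Conclusion

For balanced sources and well-conditioned predictors, the order of the known bias bound for CPM survives calibration by any fixed log-linear layer of polynomial size. When classes can become rarer by a factor between $K$ and a polynomial in $K$, the size needed to improve it is exponential in $\sqrt K$, up to logarithmic factors in the exponent. Removing these factors remains open.

## A Proofs Related to Sections 3 and 4

*Proof of Lemma 3.1.* We have
$$\mathcal R_p(f)-\mathcal R_p(f^\phi)=\mathbb E\Big[\phi_Y(f)-\log\sum_kf_ke^{\phi_k(f)}\Big].$$
By Jensen's inequality this is at most $\mathbb E\langle e_Y-f,\phi(f)\rangle$, which proves the first claim. Inequality (2) follows from $\log y\le y-1$ and from $e^x\le1+x+x^2$ for $|x|\le1$. ∎

For Lemma 4.1 we need the following function. Its construction and its first two properties are due to Špalek (2008). We include the short proof.

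**Lemma A.1.** *There is $\psi:\{0,\dots,n\}\to\mathbb R$ such that $\sum_\nu|\psi(\nu)|\le27$, $\sum_\nu\psi(\nu)\nu^i=0$ for $0\le i\le D$, and*
$$\sum_\nu\frac{\psi(\nu)}{A+\nu}\ge e^{-(\pi+2)\sqrt A}\qquad\text{for all }A>0.$$

*Proof.* Let $S:=\{2\}\cup\{0,1,4,\dots,D^2\}$. Put $\psi:=0$ outside $S$ and
$$\psi(\nu):=\frac{\prod_{\mu\in S\setminus\{0\}}\mu}{\prod_{\mu\in S\setminus\{\nu\}}(\mu-\nu)},\qquad\nu\in S.$$
Then $\psi(0)=1$ and $|\psi(2)|=\prod_{j=1}^Dj^2/|j^2-2|\le2\prod_{j\ge3}j^2/(j^2-4)=12$. For $1\le j\le D$,
$$|\psi(j^2)|=\frac{4\,D!^2}{|j^2-2|\,(D-j)!\,(D+j)!}\le\frac8{j^2}.$$
Summing gives the first claim. Partial fractions give
$$\sum_\nu\frac{\psi(\nu)}{A+\nu}=\frac2{A(A+2)}\prod_{j=1}^D\Big(1+\frac A{j^2}\Big)^{-1}.$$
The right side is $O(A^{-D-2})$ as $A\to\infty$, so expanding the left side in powers of $1/A$ proves the second claim. The third follows from $A(A+2)/2\le e^{2\sqrt A}$ and
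$$\prod_{j\ge1}(1+A/j^2)=\frac{\sinh(\pi\sqrt A)}{\pi\sqrt A}\le e^{\pi\sqrt A}.\qquad∎$$

*Proof of Lemma 4.1.* For each $z$, define $\rho_z:=2^n\psi(N)/\binom nN$. Under the uniform law on $\Omega$, the signs $y_i:=b_iz_{ij_i}$ are uniform and independent of $(j_1,\dots,j_n)$. Hence $N$ is binomial and independent of these indices. By Lemma A.1,
$$\mathbb E_\Omega[|\rho_z|\mathbf 1\{j_i=j\}]\le\frac{27}M,\qquad\mathbb E_\Omega\frac{\rho_z}{A+N}\ge2^{15}\gamma,\tag{6}$$
where the second bound uses $A\le2(1+n/B)$ and $(\pi+2)\sqrt2<8$.

Expand $\rho_z=\sum_{T\subseteq[n]}c_T\prod_{i\in T}y_i$. The coefficients are
$$c_T=\sum_\nu\psi(\nu)\,\mathbb E_\Omega\Big[\prod_{i\in T}y_i\,\Big|\,N=\nu\Big],$$
so they do not depend on $z$ and satisfy $|c_T|\le27$. The conditional expectation is a polynomial in $\nu$ of degree at most $|T|$ (Minsky & Papert, 1969). Therefore $c_T=0$ for $|T|\le D$.

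We now use the spectral calculation behind pattern matrices (Sherstov, 2011). For $J\in[M]^T$, the functions
$$\chi_{T,J}(\omega):=M^{|T|/2}\prod_{i\in T}b_i\mathbf 1\{j_i=J_i\}$$
are orthonormal, and
$$\rho_z=\sum_{|T|>D}\sum_{J\in[M]^T}c_TM^{-|T|/2}\Big(\prod_{i\in T}z_{iJ_i}\Big)\chi_{T,J}.$$
Distinct pairs $(T,J)$ give distinct monomials in $z$. For uniformly random $z$ and any function $u$ of norm one, Bessel's inequality yields
$$\mathbb E_z\langle\rho_z,u\rangle^2=\sum_{|T|>D}\sum_Jc_T^2M^{-|T|}\langle\chi_{T,J},u\rangle^2\le27^2M^{-D-1}.\tag{7}$$

Let $W$ be the span of the functions of at most $D$ pairs, and let $\Pi$ be the orthogonal projection onto $W+U$. Each $\chi_{T,J}$ with $|T|>D$ is orthogonal to $W$, and hence so is $\rho_z$. The orthogonal complement of $W$ in $W+U$ has dimension at most $\gamma^2M^D$. Summing (7) over an orthonormal basis of it, we find a $z$ with
$$\|\Pi\rho_z\|\le27\gamma/\sqrt M.$$

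Set $\rho:=\rho_z-\Pi\rho_z$, which satisfies (a). By the Cauchy–Schwarz inequality, replacing $\rho_z$ by $\rho$ changes the first quantity in (6) by at most $27\gamma/M\le1/M$. Since $A\ge1/2$, it changes the second by at most $54\gamma$. This proves (b) and (c). ∎

## B Proofs Related to Section 5

### B.1 Proof of Theorem 5.1

We first verify the properties of the instance. We then evaluate the CPM equations at $w^*$, and finally pass to their solution.

**Step 1: The instance.** Lemma 4.1(b) implies $\mathbb E_\Omega|\rho|\le28$ and, for every class $k$,
$$\mathbb E_\Omega[|\rho|f_k^0]\le\frac{28}{M(n+1)}\le\frac{112}K.$$
Thus $\mathbb E[f_k^0\mathbf 1_\Omega]\le\gamma/K$, and consequently
$$P_X(x_k)\ge\frac{1-\gamma}K,\qquad P_X(\Omega)\le\gamma,\qquad\mathbb E[f_k\mathbf 1_\Omega]\le\frac\gamma K.\tag{8}$$
By construction $\mathbb Ef^0=p$, so $P_X$ has mass one and $\mathbb Ef=p$. Each $\eta(\omega)$ lies in $\mathcal S$, because $\sum_kr_k=0$ and $|r_k|\le f_k(\omega)$.

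For any map $\phi$,
$$\mathbb E\langle\eta-f,\phi(f)\rangle=\frac{\gamma\sigma}{112}\,\mathbb E_\Omega\big[\rho\,\langle r,\phi(f)\rangle\big].$$
By Lemma 4.1(a) this vanishes for $\phi\in\Phi$. It also vanishes if $\phi$ depends on at most $D$ coordinates, since each $f_k(\omega)$ depends on at most one pair. Constant maps give $\mathbb E\eta=p$, so the source is balanced. On $\Omega$ the largest coordinates of $f$ lie outside $H_\pm$, where $\eta_k=f_k$. This gives top-label calibration and completes (b).

The symmetric matrix with columns $f(x_k)=\eta(x_k)$ has eigenvalues at least $1-\tau$. By (8), both $\mathbb E[ff^\top]$ and $\mathbb E[\eta\eta^\top]$ dominate $(1-\gamma)(1-\tau)^2I/K$. This gives admissibility and linear independence. The clear points alone give accuracy at least $(1-\gamma)(1-\tau)\ge0.99$, which proves (a).

Lemma 4.1(c) implies $\rho\ne0$, so $\varepsilon>0$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence proves (c):
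$$\varepsilon\le\mathbb E\sum_k\frac{(\eta_k-f_k)^2}{f_k}\le\gamma\sigma^2\frac{2M}K.$$

**Step 2: The equations at $w^*$.** Put $\zeta:=(1-\tau)(1-1/B)$. On $\Omega$,
$$s=1+\zeta\,\frac{2N-n}{n+1}=\frac{2\zeta}{n+1}(A+N),\qquad A:=\frac{1+n(1-\zeta)}{2\zeta}.$$
Since $7/16\le\zeta\le1$ and $1-\zeta\le5/(4B)$, we have $1/2\le A\le2+2n/B$. Also $w^*\cdot r=2M(1-1/B)/K$, so on $\Omega$
$$\frac ts-1=\frac{M(n+1)}{K(1-\tau)}\cdot\frac{\sigma\,\mathrm{sgn}\,\rho}{A+N}.\tag{9}$$
The first factor is at least $1/4$. Moreover, $|r_k|\le f_k$ gives $|t/s-1|\le\sigma\mathbf 1_\Omega$ on the whole input space.

Let $\mathbb E_k$ be expectation under the probability measure $Kf_k\,dP_X$. By (8), this measure gives mass at least $1-2\gamma$ to $x_k$ and at most $\gamma$ to $\Omega$. Define $g_k:=\mathbb E_k[t/s-1]$. Then $|g_k|\le\gamma\sigma$ for every $k$. For $k\in H_+$, the function $Kf_k$ is constant on $\Omega$ and at least one there. Hence (9) and Lemma 4.1(c) give
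$$g_k\ge\frac\gamma{112}\cdot\frac\sigma4\cdot2^{14}\gamma\ge36\gamma^2\sigma,\qquad k\in H_+.\tag{10}$$

**Step 3: The solution.** Write $\bar s:=\bar w\cdot f>0$. The optimality conditions for $\bar w$ read $\mathbb E_k[t/\bar s]\le1$, with equality if $\bar w_k>0$. Keeping only the point $x_k$ and using $t\ge1/B$, we get
$$(1-\tau)\bar w_k+\tau=\bar s(x_k)\ge\frac{1-2\gamma}B\ge\frac1{2B}.$$
Since $\tau<1/(2B)$, every $\bar w_k$ is positive. Thus $\bar w$ solves (1), that is, $\mathbb E_k[t/\bar s-1]=0$ for all $k$.

Let $\xi_k:=w_k^*/\bar w_k-1$ and $\xi:=\max_k|\xi_k|$. The numbers $\kappa_l:=\bar w_lf_l/\bar s$ form a probability vector, and
$$s/\bar s-1=\sum_l\kappa_l\xi_l.$$
Hence $|s/\bar s-1|\le\xi$ everywhere. At $x_k$ we have $1-\kappa_k\le\tau/\bar s(x_k)\le2\gamma$, so $s/\bar s-1$ is within $4\gamma\xi$ of $\xi_k$ there. The other points have $\mathbb E_k$-mass at most $2\gamma$, and therefore
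$$|\mathbb E_k[s/\bar s-1]-\xi_k|\le8\gamma\xi.$$

Now apply $\mathbb E_k$ to the identity
$$\frac t{\bar s}-1=\Big(\frac s{\bar s}-1\Big)+\Big(\frac ts-1\Big)+\Big(\frac s{\bar s}-1\Big)\Big(\frac ts-1\Big).$$
The left side has mean zero, and the last term contributes at most $\gamma\xi$ in absolute value. We obtain $|\xi_k+g_k|\le9\gamma\xi$ for every $k$. Maximizing over $k$ gives $\xi\le\gamma\sigma+9\gamma\xi$, so $\xi\le2\gamma\sigma$. It follows that $|\xi_k+g_k|\le18\gamma^2\sigma$.

For $k\in H_+$, (10) now yields $\xi_k\le-18\gamma^2\sigma$. Thus $\bar w_k\ge w_k^*\ge1$ and $\bar w_k-w_k^*=-\xi_k\bar w_k\ge18\gamma^2\sigma$. Summing over $H_+$ and using (c),
$$\|\bar w-w^*\|_2^2\ge324M\gamma^4\sigma^2\ge\gamma^3K\varepsilon.\qquad∎$$

### B.2 Proof of Corollary 5.2

For $D,B\ge2$ we have $\sqrt{1+D^2/B}\le D$, so $\gamma^2\ge e^{-27D}$. Also $M\ge K/(5D^2)$. Hence
$$\gamma^2M^D\ge\Big(\frac K{5e^{27}D^2}\Big)^D.\tag{11}$$
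Take $D=\lfloor e^{-15}\sqrt K\rfloor$ and $\sigma=1/2$. The right side of (11) is at least $2^D$, and $\gamma$ is bounded below because $B\ge K$. Theorem 5.1 gives $\varepsilon\le1/D^2\lesssim1/K$ and $\|\bar w-w^*\|_\infty\ge c$.

It remains to show $\widehat w\to\bar w$. Pointwise convergence of finite convex functions on an open convex set is locally uniform (Rockafellar, 1970, Theorem 10.8). If the limit has a unique minimizer in that set, minimizers therefore eventually exist and converge to it. We use this twice.

First, identify maps in $\Phi$ that give the same predictor on the finite support of $P_X$. On this quotient the population risk is strictly convex, with minimizer $0$ by Lemma 3.1. Hence the fitted predictor $\widehat f$ converges to $f$ on the support, almost surely.

Second, with $\widehat p$ the empirical source class frequencies,
$$\widehat L(w):=\frac1{n_q}\sum_{i=1}^{n_q}\log\big(w\cdot\widehat f(X_i)\big)-w\cdot\widehat p$$
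converges pointwise to $L$ on $(0,\infty)^K$, where the $X_i$ are the target samples. So $\widehat L$ eventually has a positive maximizer, which tends to $\bar w$. The empirical CPM objective is $\|\nabla\widehat L\|_2^2$ and vanishes there. Once every clear point has been sampled and $\widehat f$ is close to $f$, the function $\widehat L$ is strictly concave, so this is the only nonnegative zero. It satisfies $\widehat w\cdot\widehat p=1$, so the normalization step of CPMCN does not change it. ∎

### B.3 Proof of Theorem 5.3

Call a linear space $V$ of bounded measurable functions on $\mathcal S$ *$\delta$-reciprocal* if, for every $u\in[1/(2B),3]^K$, some $F\in V$ satisfies
$$|1-(u\cdot v)F(v)|\le\delta\qquad\text{for all }v\in\mathcal S.$$
Let $\Phi_V$ be spanned by the constant maps and the maps $v\mapsto v_lF(v)e_k$ with $F\in V$. Then $\dim\Phi_V\le K+K^2\dim V$. Proposition B.1 reduces the theorem to the construction of such spaces, and Proposition B.2 constructs them.

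**Proposition B.1.** *If $V$ is $\delta$-reciprocal with $0\le\delta\le1$, then (5) holds for $\Phi_V$.*

*Proof.* Write $G:=G_{\Phi_V}(f)$. We may assume $\bar w\ne w^*$ and $G\le1/(4K)$, since otherwise (5) is trivial. Taking $\phi=-e_k/2$ in (2) gives $G\ge\mathbb Ef_k/4-1/(2K)$, and so $\mathbb Ef_k\le3/K$.

We work at an intermediate point, as in the convexity arguments of van de Geer (2000). Set
$$a:=\frac{\bar w-w^*}{2\max\{1,\|\bar w-w^*\|_2\}},\qquad u:=w^*+a,\qquad h:=\frac{a\cdot f}{u\cdot f},\qquad Z:=\mathbb E[(u\cdot f)h^2].$$
We have $\mathrm{Err}=4\|a\|_2^2$ and $-w_k^*/2\le a_k\le1/2$. Hence $w_k^*/2\le u_k\le5/2$ and $|a_k|\le u_k$. In particular, $|h|\le1$ and $s\le2u\cdot f$. Assumption 2.1 gives
$$Z\ge\tfrac25\,\mathbb E(a\cdot f)^2\ge\|a\|_2^2/(5K).\tag{12}$$

By concavity, $L$ is nondecreasing along the segment from $w^*$ to $\bar w$. Thus $a\cdot\nabla L(u)\ge0$, which means $\mathbb E[th]\ge\mathbb E[a\cdot\eta]$. Since $s=u\cdot f-a\cdot f$, we also have $\mathbb E[sh]=\mathbb E[a\cdot f]-Z$. Subtracting gives
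$$Z\le\mathbb E\langle\eta-f,\ hw^*-a\rangle.$$

Choose $F\in V$ for this $u$. Put $\widetilde h:=(a\cdot f)F(f)$ and $\phi(f):=\widetilde hw^*-a$. Then $\phi\in\Phi_V$ and $|h-\widetilde h|\le\delta|h|$, so
$$Z\le\mathbb E\langle\eta-f,\phi(f)\rangle+\delta\,\mathbb E[|t-s||h|].\tag{13}$$

For the first term, we have $\|\phi\|_\infty\le5$, $\widetilde h^2\le4h^2$ and $\sum_kf_k(w_k^*)^2\le4u\cdot f$. Together with (12), this gives
$$\mathbb E\sum_kf_k\phi_k^2\le32Z+\frac6K\|a\|_2^2\le64Z.$$
Applying (2) to $\phi/256$ bounds the first term of (13) by $256G+Z/4$.

For the second term, let $\Delta:=|\sqrt t-\sqrt s|$. The reverse triangle inequality gives
$$\Delta^2\le\sum_kw_k^*\big(\sqrt{\eta_k}-\sqrt{f_k}\big)^2\le2\,\mathrm{KL}(\eta\,\|\,f).$$
Using $|t-s|\le\Delta^2+2\sqrt s\,\Delta$, $\mathbb E[sh^2]\le2Z$ and the Cauchy–Schwarz inequality, we get
$$\delta\,\mathbb E[|t-s||h|]\le2\delta\varepsilon+4\delta\sqrt{Z\varepsilon}\le18\delta\varepsilon+Z/4.$$

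Therefore $Z\le512G+36\delta\varepsilon$. Since $\mathrm{Err}\le20KZ$ by (12), inequality (5) follows. ∎

**Proposition B.2.** *For $0<\delta\le1$ there are $\delta$-reciprocal spaces $V_1$ and $V_2$ with*
$$\log\dim V_1\lesssim\sqrt B\log K\log(2/\delta),\qquad\log\dim V_2\lesssim\sqrt K\log^3(KB)\log(2/\delta).$$

*Proof.* We use the standard Chebyshev estimate. For $0<\alpha<\beta$, there is a polynomial $\mathsf T$ of degree at most $\lceil\frac12\sqrt{\beta/\alpha}\log(2/\delta)\rceil$ with $\mathsf T(0)=1$ and $|\mathsf T|\le\delta$ on $[\alpha,\beta]$. Write $y:=u\cdot v\in[1/(2B),3]$.

*The space $V_1$.* Take $\mathsf T$ for the interval $[1/(2B),3]$ and set $F:=(1-\mathsf T(y))/y$. This is a polynomial in $v$ of degree $O(\sqrt B\log(2/\delta))$. Let $V_1$ consist of all polynomials up to that degree.

*The space $V_2$.* We first find the scale of $y$ using polynomials of degree about $\sqrt K$, in the spirit of the approximation of OR by Nisan & Szegedy (1994). We then refine this estimate.

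Let $\ell:=\lceil\log_2(12KB)\rceil\ge4$. Obtain $\widetilde v_k$ by rounding $v_k$ down to a power of two if $v_k\ge2^{-\ell}$, and to zero otherwise. The discarded coordinates contribute at most $3K2^{-\ell}\le y/2$ to $y$. Hence $\widetilde y:=u\cdot\widetilde v$ satisfies $y/4\le\widetilde y\le y$.

Let $m:=\lceil\sqrt{2K}\rceil$. The Fejér kernel defines a polynomial $g$ of degree $m-1$ through
$$g(m^2\sin^2\theta)=\frac{\sin^2m\theta}{m^2\sin^2\theta}=\frac1{m^2}\sum_{i,j=1}^m\cos(2(i-j)\theta).$$
On $[0,m^2]$ it satisfies $0\le g(x)\le\min\{1,1/x\}$. It also satisfies $g(x)\ge1-x$, because $\cos2k\theta\ge1-2k^2\sin^2\theta$ and the average of $(i-j)^2$ is $(m^2-1)/6$.

Let $\lambda$ range over $1/B,2/B,4/B,\dots$, up to the first value that is at least $6\ell$. Define
$$x_\lambda(v):=\sum_k\min\{u_k\widetilde v_k/\lambda,\,2\}\in[0,2K],\qquad F_0(v):=\sum_\lambda\frac{g(x_\lambda(v))^\ell}\lambda.$$
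Each $x_\lambda$ is a linear combination of the $K\ell$ indicators $\mathbf 1\{\widetilde v_k=2^{-j}\}$, $k\in[K]$, $j\in[\ell]$. These indicators do not depend on $u$.

We claim that
$$\frac1{8\ell}\le yF_0\le20.\tag{14}$$
For the lower bound, note that $1/B\le2\ell\widetilde y\le6\ell$, so some scale satisfies $2\ell\widetilde y\le\lambda\le4\ell\widetilde y$. At that scale $x_\lambda\le1/(2\ell)$ and $g(x_\lambda)^\ell\ge1/2$. Thus $yF_0\ge\widetilde y/(2\lambda)\ge1/(8\ell)$.

For the upper bound, the scales $\lambda>\widetilde y/2$ contribute at most $4$ to $\widetilde yF_0$, by a geometric sum. If $\lambda\le\widetilde y/2$, then $x_\lambda\ge2$ and $g(x_\lambda)\le1/2$. These scales contribute at most $3\cdot2^{-\ell}\cdot2B\le1$. Since $y\le4\widetilde y$, claim (14) follows.

Now take $\mathsf T$ for the interval $[1/(8\ell),20]$ and set $F:=(1-\mathsf T(yF_0))/y$. Then $|1-yF|\le\delta$. Because $\mathsf T(0)=1$, the function $F$ is a polynomial in the $K$ coordinates and the $K\ell$ indicators, of degree $O(m\ell^{3/2}\log(2/\delta))$. Let $V_2$ consist of all such polynomials. Then
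$$\log\dim V_2\lesssim m\ell^{3/2}\log(2/\delta)\log(K\ell)\lesssim\sqrt K\log^3(KB)\log(2/\delta).\qquad∎$$

*Proof of Theorem 5.3.* The space of all bounded measurable functions is $0$-reciprocal, and the gain never exceeds $\varepsilon$. Proposition B.1 therefore gives $\mathrm{Err}\le2^{14}K\varepsilon$. For the second claim, apply Proposition B.1 to the smaller of $V_1$ and $V_2$. ∎

### B.4 Proof of Theorem 5.4

For the upper bound, use Theorem 5.3 with $2^{-14}\delta$ in place of $\delta$. By Lemma 3.1, the gain vanishes for $\Phi$-calibrated predictors.

For the lower bound, take $D:=\lfloor e^{-15}d\rfloor$. If $K_0$ is large and $\delta_0$ is small, then $D\ge2$, $D\asymp d$ and $2D^2+2\le K$. Since $D/\sqrt B\le e^{-15}\log(1/\delta)$,
$$\gamma^3\ge2^{-45}e^{-24}e^{-24D/\sqrt B}\ge2^{-45}e^{-24}\sqrt\delta>\delta,$$
after decreasing $\delta_0$ if necessary.

Suppose $\dim\Phi\le\gamma^2M^D$. Apply Theorem 5.1 with $\sigma$ small enough that $K\varepsilon\le1$. The resulting predictor is $\Phi$-calibrated and has $\mathrm{Err}\ge\gamma^3K\varepsilon>\delta K\varepsilon$. Hence, by (11),
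$$m^*(K,B,\delta)>\gamma^2M^D\ge(2K/d^2)^D,$$
which is the claimed lower bound.

Finally, if $B\log^2(1/\delta)\le K^{0.99}$, then $d=\sqrt B\log(1/\delta)$ and $\log(2K/d^2)\ge0.01\log K$. The two bounds then have the same order. ∎
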